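# Linear Execution Risk for Chance Constrained Stochastic Shortest Path by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner in a stochastic environment must often keep the probability of ever failing below a threshold. The Chance-Constrained Stochastic Shortest Path problem (CC-SSP) models this requirement. Alyassi and Khonji gave an exact integer linear program for CC-SSP, based on their theorem that the failure probability is a linear function of certain flow variables. This note proves that theorem in full by evaluating one finite sum in two ways. The proof uses no induction and never interprets the flow variables as probabilities. The same count shows that the integer program is exact, and it remains valid when the fixed horizon is removed.

## I. Introduction

In a Markov Decision Process (MDP), an agent collects utility while its actions move it randomly between states. MDPs, including the Stochastic Shortest Path (SSP) problem, have a dual linear programming (LP) formulation whose variables form a flow [4], [9]. Bounds on expected costs are linear in this flow, which gives the standard treatment of constrained MDPs [1].

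A *chance constraint* instead bounds the probability that a run fails at least once. In the partially observable setting, [10] computes this *execution risk* by a backward recursion, and [8] obtains an integer linear program (ILP) over histories. For CC-SSP, Alyassi and Khonji [2] avoid histories by damping the flow at each state by its survival probability. Their main result [2, Theorem 1] expresses the execution risk as a linear function of the damped flow. They prove it by unrolling the recursion inductively, and the multi-agent extension [7] uses the same induction.

Another route to such formulas passes through occupation measures. One records failure in the state, as in [11], and shows that a feasible flow equals the expected visit counts of its policy [1], [9]. For Markov chains, [3] computes safety probabilities in several ways, including a Dirichlet problem and an evolution equation. For reachability in MDPs with cycles, [5] relates flows to probabilities through powers of a transient matrix, and [6] derives certificates from Farkas' lemma.

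This note does three things. First, it proves [2, Theorem 1] from the definitions: we weight the flow on each edge by the risk at its head, and group the total once by heads and once by tails. The complete proof is in Appendices A and B. Second, the same count gives the exactness of the ILP. Third, the count is shown to work where flows are not visit counts, so it does not rely on that correspondence.

The theorem and the ILP belong to [2], and the one-step equation for risk to [10], [2]. Pairing a flow with a value function is the classical calculation behind LP duality. The contribution here is the observation that this calculation replaces the induction in both routes above.

## II. CC-SSP with Local Risk Constraints

This section gives (A) the model, (B) a one-step equation for the execution risk, (C) the main theorem and the ILP, and (D) a comparison with existing proofs.

### A. Problem Definition

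Following [2], an instance consists of:

- finite sets $\mathcal S$ of states and $\mathcal A$ of actions;
- transition probabilities $T(s,a,s')$ and utilities $U(s,a)\ge 0$;
- an initial state $s_0$ and a horizon $h\ge1$;
- for each risk criterion $j\in\mathcal N$, failure probabilities $r^j:\mathcal S\to[0,1]$ and a budget $\Delta^j$.

A *policy* assigns a distribution $\pi(s,k,\cdot)$ over actions to each state $s$ and time $k<h$. It is *deterministic* if all these distributions are point masses.

A *run* starts at $S_0=s_0$. At each time $t\le h$, a failure of type $j$, denoted $R^j_t$, occurs with probability $r^j(S_t)$. If $t<h$, the run then draws $A_t$ from $\pi(S_t,t,\cdot)$ and $S_{t+1}$ from $T(S_t,A_t,\cdot)$. Each draw uses fresh randomness, which is the independence assumed in the proofs of [2]. The problem is

$$
\max_\pi\ \mathbb E\Big[\sum_{t=0}^{h-1}U(S_t,A_t)\Big]
\quad\text{subject to}\quad
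\Pr\Big(\bigvee_{t=0}^h R^j_t\Big)\le\Delta^j,\quad j\in\mathcal N. \tag{1}
$$

### B. Execution Risk

Fix a policy. The *execution risk* $\mathrm{Er}^j_k(s)$ is the probability that a run started in state $s$ at time $k$ has a failure of type $j$ at one of the times $k,\dots,h$. The constraints in (1) read $\mathrm{Er}^j_0(s_0)\le\Delta^j$. Write

$$\widetilde T^j(s,a,s'):=(1-r^j(s))\,T(s,a,s').$$

**Lemma 1.** *We have $\mathrm{Er}^j_h(s)=r^j(s)$ and, for $k<h$,*

$$
\mathrm{Er}^j_k(s)-r^j(s)=\sum_{a,s'}\pi(s,k,a)\,\widetilde T^j(s,a,s')\,\mathrm{Er}^j_{k+1}(s'). \tag{2}
$$

Both sides of (2) are the probability of surviving time $k$ and failing later. Appendix A spells this out.

### C. ILP Formulation

Take variables $x^j_{s,k,a}\ge0$ for $0\le k<h$. Define the *inflow* of each state at times $0,\dots,h$ by

$$
m^j_0(s):=\mathbf 1[s=s_0],\qquad
m^j_{k+1}(s'):=\sum_{s,a}x^j_{s,k,a}\,\widetilde T^j(s,a,s'). \tag{3}
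$$

The *flow constraints* require outflow to equal inflow:

$$
\sum_a x^j_{s,k,a}=m^j_k(s),\qquad s\in\mathcal S,\ 0\le k<h. \tag{4}
$$

These are Eqns. (5)–(6) of [2], where $s_0$ is the only state at time $0$. A policy $\pi$ is *induced* by $\mathbf x^j$ if

$$
x^j_{s,k,a}=m^j_k(s)\,\pi(s,k,a)\qquad\text{for all } s,\ a,\text{ and } k<h. \tag{5}
$$

Every solution of (4) induces a policy. Where the inflow is positive, $\pi$ is the normalized outflow, which is the policy used in [2]. Where it is zero, any distribution satisfies (5).

**Theorem 1** (Alyassi and Khonji [2]). *Let $j\in\mathcal N$ and let $\mathbf x^j\ge 0$ satisfy (4). Under every policy induced by $\mathbf x^j$, deterministic or stochastic,*

$$
\mathrm{Er}^j_0(s_0)=r^j(s_0)+\sum_{k=1}^{h}\sum_{s,a,s'}r^j(s')\,x^j_{s,k-1,a}\,\widetilde T^j(s,a,s'). \tag{6}
$$

Appendix B contains the proof.

Let $L^j(\mathbf x^j)$ denote the right side of (6). For the objective, add an undamped flow $\mathbf x^0$, with $\widetilde T^0:=T$. The program of [2] is

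$$
\begin{aligned}
\max_{\mathbf x,\mathbf z}\quad&\sum_{k=0}^{h-1}\sum_{s,a}x^0_{s,k,a}\,U(s,a)\\
\text{subject to}\quad
&\mathbf x^j\text{ satisfies (4)},\quad 0\le x^j_{s,k,a}\le z_{s,k,a}, && j\in\mathcal N\cup\{0\},\\
&L^j(\mathbf x^j)\le\Delta^j, && j\in\mathcal N,\\
&z_{s,k,a}\in\{0,1\},\quad \sum_a z_{s,k,a}\le1, && s\in\mathcal S,\ 0\le k<h.
\end{aligned}
$$

**Corollary 2.** *Each feasible solution of the ILP gives a deterministic policy that is feasible for (1) and has the same objective value, and conversely.*

The corollary is proved in Appendix C.

### D. Comparison with Existing Proofs

The proof in [2] first derives (2) through complementary events and repeated conditioning. It then defines a shifted risk function by three cases, strengthens (6) to a formula with a remainder at every depth, and proves that formula by induction. The present proof keeps (2), with a direct justification, and replaces everything after it by one sum. It never divides by an inflow, so states with zero flow need no separate treatment.

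The occupation-measure route proves by induction that $m^j_k(s)$ is the probability of reaching $s$ at time $k$ without an earlier failure. It then splits the failure event by its first time. For a fixed horizon this route is also short, so the saving over it is smaller. It does, however, determine the distribution of surviving runs at every time. The count uses only a single transition, and Section III shows that it works even when flows are not visit counts.

## III. CC-SSP without a Fixed Horizon

Fix one criterion and omit $j$. Replace the horizon by a set $\mathcal G\subseteq\mathcal S$ of goal states, where the run stops after its failure trial. Policies $\pi(s,a)$ are now stationary. Runs may contain cycles and need not stop. Let $\mathrm{Er}(s)$ be the probability that a run from $s$ ever fails.

Given real numbers $x_{s,a}\ge0$ for $s\notin\mathcal G$, define the inflow

$$
m(s'):=\mathbf 1[s'=s_0]+\sum_{s\notin\mathcal G}\sum_a x_{s,a}\,\widetilde T(s,a,s').
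$$

**Theorem 3.** *If $x_{s,a}=m(s)\,\pi(s,a)$ for all $s\notin\mathcal G$ and all $a$, then $\mathrm{Er}(s_0)=\sum_s m(s)\,r(s)$.*

*Proof.* The probability of surviving at $s$ and failing later is $\mathrm{Er}(s)-r(s)$. It is zero for $s\in\mathcal G$. For other $s$, splitting by the first transition shows that it equals $\sum_{a,s'}\pi(s,a)\widetilde T(s,a,s')\mathrm{Er}(s')$. Grouping the middle sum below by $s'$ and by $s$, respectively, gives

$$
\sum_{s'}m(s')\,\mathrm{Er}(s')-\mathrm{Er}(s_0)
=\sum_{s\notin\mathcal G}\sum_{a,s'}x_{s,a}\,\widetilde T(s,a,s')\,\mathrm{Er}(s')
=\sum_s m(s)\big(\mathrm{Er}(s)-r(s)\big).
$$

Cancelling the finite sum $\sum_s m(s)\,\mathrm{Er}(s)$ proves the claim. ∎

Here a flow need not be a vector of visit counts. Take one action and three states $s_0,g,c$, with $\mathcal G=\{g\}$. Let $s_0$ move to $g$, let $c$ move to itself, and put $r(c)=0$. Then $x_{s_0}=1$ and $x_c=\lambda$ satisfy the hypothesis for every $\lambda\ge0$, although $c$ is never visited.

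Theorem 3 is included for its proof, and its statement is not claimed as new. A closely related reachability bound is [5, Lemma 3.4]. Its proof isolates a set of transient states and studies powers of the transition matrix on that set, and neither step is needed above.

## IV. Conclusion

The linear formula for execution risk in CC-SSP follows from counting risk-weighted flow at the two ends of each edge. The argument covers stochastic policies, fractional failure probabilities, and states with zero flow. It also gives the exactness of the ILP of [2] and does not depend on the graph being acyclic.

## References

[1] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[2] R. Alyassi and M. Khonji. Dual formulation for chance constrained stochastic shortest path with application to autonomous vehicle behavior planning. arXiv:2302.13115, 2023.

[3] L. M. Bujorianu, R. Wisniewski, and E. Boulougouris. Stochastic safety for Markov chains. *IEEE Control Systems Letters*, 5(2):427–432, 2021.

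[4] F. d'Epenoux. A probabilistic production and inventory problem. *Management Science*, 10(1):98–108, 1963.

[5] K. Etessami, M. Kwiatkowska, M. Y. Vardi, and M. Yannakakis. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science*, 4(4), 2008. arXiv:0810.5728.

[6] F. Funke, S. Jantsch, and C. Baier. Farkas certificates and minimal witnesses for probabilistic reachability constraints. arXiv:1910.10636, 2019.

[7] M. Khonji, R. Alyassi, W. Merkt, A. Karapetyan, X. Huang, S. Hong, J. Dias, and B. Williams. Multi-agent chance-constrained stochastic shortest path with application to risk-aware intelligent intersection. arXiv:2210.01766, 2022.

[8] M. Khonji, A. Jasour, and B. Williams. Approximability of constant-horizon constrained POMDP. In *IJCAI*, pages 5583–5590, 2019.

[9] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

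[10] P. Santana, S. Thiébaux, and B. Williams. RAO\*: An algorithm for chance-constrained POMDP's. In *AAAI*, 2016.

[11] N. Schmid, M. Fochesato, S. H. Q. Li, T. Sutter, and J. Lygeros. Computing optimal joint chance constrained control policies. arXiv:2312.10495, 2023.

## V. Appendix

In parts A and B, the criterion $j$ is fixed and omitted.

### A. Proof of Lemma 1

At time $h$ only one failure trial remains, so $\mathrm{Er}_h=r$. For $k<h$, the difference $\mathrm{Er}_k(s)-r(s)$ is the probability that a run started in $s$ at time $k$ survives that time and fails later. The run survives, takes action $a$, and moves to $s'$ with probability $\pi(s,k,a)\,\widetilde T(s,a,s')$. From there it fails with probability $\mathrm{Er}_{k+1}(s')$. Summing over $a$ and $s'$ gives (2). ∎

### B. Proof of Theorem 1

Consider the sum

$$
W:=\sum_{k=0}^{h-1}\sum_{s,a,s'}x_{s,k,a}\,\widetilde T(s,a,s')\,\mathrm{Er}_{k+1}(s').
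$$

Summing first over $s$ and $a$, the definition (3) gives

$$
W=\sum_{k=0}^{h}\sum_s m_k(s)\,\mathrm{Er}_k(s)\;-\;\mathrm{Er}_0(s_0), \tag{7}
$$

where the subtracted term removes $k=0$. Summing first over $a$ and $s'$, Eqns. (5) and (2) give

$$
W=\sum_{k=0}^{h}\sum_s m_k(s)\,\big(\mathrm{Er}_k(s)-r(s)\big), \tag{8}
$$

where the terms with $k=h$ are zero. Comparing (7) and (8) yields

$$
\mathrm{Er}_0(s_0)=\sum_{k=0}^h\sum_s m_k(s)\,r(s),
$$

which is (6) by the definition (3). ∎

### C. Proof of Corollary 2

Given a feasible $(\mathbf x,\mathbf z)$, let $\pi$ choose at $(s,k)$ the action with $z_{s,k,a}=1$, or any action if there is none. Since $0\le\mathbf x^j\le\mathbf z$, no other action carries flow. By (4), the policy $\pi$ is therefore induced by every $\mathbf x^j$.

Conversely, given a deterministic $\pi$, set $z_{s,k,a}:=\pi(s,k,a)$ and define each $\mathbf x^j$ forward in time by (3) and (5). Then (4) holds. Since $\sum_{s'}\widetilde T^j(s,a,s')\le1$, the total inflow starts at $1$ and never increases, so $0\le\mathbf x^j\le\mathbf z$.

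In both directions, Theorem 1 shows that $L^j(\mathbf x^j)\le\Delta^j$ is equivalent to the $j$-th constraint in (1).

It remains to compare objectives. Let $V_k(s)$ be the expected utility of a run started in $s$ at time $k$. Put $u_k(s):=\sum_a\pi(s,k,a)\,U(s,a)$ for $k<h$, and $u_h:=0$. Then $V_h=u_h$ and, for $k<h$,

$$
V_k(s)-u_k(s)=\sum_{a,s'}\pi(s,k,a)\,T(s,a,s')\,V_{k+1}(s').
$$

This is (2) with $(V,u_k,T)$ in place of $(\mathrm{Er},r,\widetilde T)$. The count in part B, applied to $\mathbf x^0$, therefore gives

$$
V_0(s_0)=\sum_{k=0}^{h}\sum_s m^0_k(s)\,u_k(s)=\sum_{k=0}^{h-1}\sum_{s,a}x^0_{s,k,a}\,U(s,a).
$$

The two objective values agree. ∎
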